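\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{Generic Failure of the Steepest Descent Method for Differentiable Convex Functions in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and He formulated a steepest descent algorithm in Hilbert space and proved that, in finite dimensions, it minimizes every G\^ateaux differentiable convex function with a bounded level set. We show that this is false in every infinite-dimensional Hilbert space, and false for most starting points. For an explicit strongly convex, G\^ateaux differentiable function, the iterates converge to a nonstationary point whenever the starting point lies outside a meager linear subspace. Wolfe and backtracking line searches fail in the same way. Fr\'echet differentiability restores convergence for uniformly convex functions, but not for strictly convex ones: there is a $C^\infty$ counterexample with an open set of bad starting points and, in separable spaces, a $C^1$ counterexample with a dense open set of them.
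\end{abstract}

\section{Introduction}

A basic way to minimize a differentiable convex function is to search repeatedly along the negative gradient. The method goes back to Cauchy and is well understood in finite dimensions (cf.\ \cite{BGIS,KM,NW}). There, if the initial level set is bounded, the function values tend to the minimum. Two limitations are known. If the function has kinks, the iterates may converge to a nonoptimal point, as Wolfe \cite{Wo} showed for exact line search and Asl and Overton \cite{AO} for inexact line search. If the function is smooth, the iterates of exact line search may have several cluster points, as in the examples of Gonzaga \cite{Go} and of Bolte and Pauwels \cite{BP}, but all these points are minimizers. In Hilbert space, the classical theory assumes a Lipschitz gradient. For backtracking line searches, Bello Cruz and Nghia \cite{BN} and Salzo \cite{Sa} weakened this to uniform continuity of the gradient on bounded sets. See also \cite{GQR} for uniformly convex functions on reflexive spaces.

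Wei and He \cite{WH} formulated the method with exact line search, under the name Algorithm NSDM, for lower semicontinuous functions on a Hilbert space. Their last theorem drops every Lipschitz condition and asks only that the convex function be G\^ateaux differentiable. However, it is stated in $\mathbb R^m$, where G\^ateaux and Fr\'echet differentiability of convex functions coincide. Does the theorem hold in the space for which the algorithm was designed, and does the kind of differentiability matter there? We answer both questions. Under G\^ateaux differentiability the method can converge to a wrong point from all starting points outside a meager subspace, even if the function is strongly convex. Under Fr\'echet differentiability it succeeds on all uniformly convex functions, yet it can fail on a strictly convex function from a dense open set. We know of no earlier example in which the method misses the minimum value of an everywhere differentiable convex function with bounded level sets.

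Section 2 fixes the notation and recalls the algorithm and the finite-dimensional theorem. Section 3 treats first the G\^ateaux case (Theorems 3.1 and 3.2, our main results) and then the Fr\'echet case (Theorems 3.3--3.5). Section 4 contains conclusions and an open question.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $B_H$ is its closed unit ball, and $B(x,r)$ is the open ball of radius $r$ about $x$. A set is \emph{meager} if it is a countable union of nowhere dense sets. A function $f$ is \emph{coercive} if $f(x)\to+\infty$ as $\|x\|\to\infty$, and \emph{strongly convex} if $f-\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa>0$. A convex function $f$ is \emph{uniformly convex} on a convex set $C$ if for each $\eta>0$ there is $\delta>0$ such that
\[
f\Big(\frac{x+y}2\Big)\le\frac{f(x)+f(y)}2-\delta\qquad\text{whenever }x,y\in C,\ \|x-y\|\ge\eta .
\]
A self-adjoint operator $S$ is \emph{positive definite} if $S\ge cI$ for some $c>0$. We write $S+c$ for $S+cI$.

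We use the following facts about a lower semicontinuous convex function $f$ and a point $x\in{\rm int}(\dom f)$ (cf.\ \cite{Ph}). The function $f$ is continuous at $x$. It is G\^ateaux differentiable at $x$ if and only if the subdifferential $\partial f(x)$ is a singleton $\{\nabla f(x)\}$. If it is Fr\'echet differentiable at $x$, $x_n\to x$ and $v_n\in\partial f(x_n)$, then $v_n\to\nabla f(x)$ in norm.

Given $x_0\in\dom f$, put $\Omega:=\{x\in H: f(x)\le f(x_0)\}$. We study iterations of the form
\begin{equation}\label{it}
x_{n+1}=x_n-\tau_nv_n,\qquad v_n:=\nabla f(x_n),\quad\tau_n>0 .
\end{equation}
The proximal subdifferential of a convex function is its usual subdifferential. For G\^ateaux differentiable convex functions, the algorithm of \cite{WH} therefore reads as follows.

\medskip
\noindent\textbf{Algorithm NSDM.} \emph{Given $x_n$, stop if $v_n=0$. Otherwise let $\tau_n$ minimize $f(x_n-\tau v_n)$ over $\tau\ge0$, and define $x_{n+1}$ by \eqref{it}.}
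\medskip

By convexity, a step \eqref{it} is a step of this algorithm if and only if
\begin{equation}\label{orth}
\langle v_{n+1},v_n\rangle=0 .
\end{equation}
We also consider the \emph{Wolfe conditions} with constants $0<c_1<c_2<1$:
\begin{gather}
f(x_{n+1})\le f(x_n)-c_1\tau_n\|v_n\|^2,\label{armijo}\\
\langle v_{n+1},v_n\rangle\le c_2\|v_n\|^2.\label{curv}
\end{gather}
\emph{Backtracking} takes for $\tau_n$ the largest term of a fixed decreasing geometric sequence that satisfies \eqref{armijo}. The following result is \cite[Theorem 3.4]{WH}.

\begin{theorem}
Let $f:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, convex, G\^ateaux differentiable and bounded below. If $\Omega$ is a bounded subset of ${\rm int}(\dom f)$, then some subsequence of the iterates of Algorithm NSDM converges to a minimizer of $f$.
\end{theorem}

Its proof uses the compactness of $\Omega$ twice, first to obtain $v_n\to0$ and then to extract a subsequence. In Hilbert space one might hope to keep at least the conclusion $f(x_n)\to\min f$. We shall see that this too is lost.

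\section{Steepest Descent Method in Infinite Dimensions}

In this section $H$ is infinite-dimensional. We start by introducing the function on which the method fails.

\begin{definition}
Fix $\varepsilon\ge0$ and a self-adjoint operator $A$ on $H$ such that $0\le A\le I$, $A$ has no eigenvalues, and $\ran A\ne H$. Put $k(y):=\|y\|+\frac\varepsilon2\|y\|^2$ and
\[
f_\varepsilon(x):=\min_{w\in H}\Big\{k(x-A^{1/2}w)+\frac12\|w\|^2\Big\},\qquad D:=\bigcap_{j\ge1}\ran A^j .
\]
\end{definition}

Such an operator always exists: write $H$ as an orthogonal sum of copies of $L^2(0,1)$, and multiply by the variable in each copy. The minimum is attained, since the expression in braces is continuous and strongly convex in $w$. The set $A(B_H)$ is weakly compact and lies in a proper subspace, so it is closed and nowhere dense. Hence $\ran A$ and $D$ are meager subspaces. The function $f_0$ is the infimal convolution of a norm and a quadratic form, like the generalized Huber function of Selesnick \cite{Se}. Here the quadratic form is unbounded.

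\begin{proposition}
{\rm(i)} The function $f_\varepsilon$ is convex, coercive, Lipschitz on bounded sets and G\^ateaux differentiable on $H$. Its only minimizer is $0$, and it is strongly convex if $\varepsilon>0$.

{\rm(ii)} Let $x\ne0$ and $v=\nabla f_\varepsilon(x)$. Then $\|v\|^2\le1+2\varepsilon f_\varepsilon(x)$, and there is a unique $\mu=\mu(x)\ge0$ with $x=(A+\mu)v$. One has $\mu>0$ if and only if $x\notin A(B_H)$, and in that case $\varepsilon\mu<1$ and
\begin{equation}\label{norm}
\|v\|=(1-\varepsilon\mu)^{-1}\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
The function $\Phi(x,w):=k(x-A^{1/2}w)+\frac12\|w\|^2$ is jointly convex, so $f_\varepsilon$ is convex. Since $0\le f_\varepsilon\le k$, it is Lipschitz on bounded sets. We have $\Phi(x,w)\ge\|x\|-\|w\|+\frac12\|w\|^2\ge\|x\|-\frac12$, and $\Phi$ vanishes only at $(0,0)$. Thus $f_\varepsilon$ is coercive and $0$ is its only minimizer. If $\varepsilon>0$, the quadratic form
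\[
\varepsilon\|x-A^{1/2}w\|^2+\|w\|^2-\frac{\varepsilon}{1+\varepsilon}\|x\|^2
\]
is nonnegative, by $\|x\|\le\|x-A^{1/2}w\|+\|w\|$ and the Cauchy--Schwarz inequality. It is therefore convex, and so is $f_\varepsilon-\frac{\varepsilon}{2(1+\varepsilon)}\|\cdot\|^2$.

By the definition of a subgradient, $(v,0)\in\partial\Phi(x,w)$ if and only if $f_\varepsilon(x)=\Phi(x,w)$ and $v\in\partial f_\varepsilon(x)$. By the sum and chain rules, $(v,0)\in\partial\Phi(x,w)$ if and only if $v\in\partial k(x-A^{1/2}w)$ and $w=A^{1/2}v$. Hence
\begin{equation}\label{sub}
v\in\partial f_\varepsilon(x)\iff v\in\partial k(x-Av),
\end{equation}
and for such $v$ one has $f_\varepsilon(x)\ge k(x-Av)$. If $v$ and $v'$ both satisfy \eqref{sub}, the monotonicity of $\partial k$ gives $\langle A(v-v'),v-v'\rangle\le0$. As $A\ge0$ is injective, $v=v'$. This proves (i).

Put $y:=x-Av$. Since $\partial k(0)=B_H$, \eqref{sub} shows that $y=0$ if and only if $x\in A(B_H)$, and then $\mu=0$ and $\|v\|\le1$. If $y\ne0$, then $v=(1+\varepsilon\|y\|)y/\|y\|$. So $y=\mu v$ with $\mu>0$ and $\|v\|=1+\varepsilon\mu\|v\|$, which is \eqref{norm}. Moreover, $\|v\|^2=1+2\varepsilon k(y)\le1+2\varepsilon f_\varepsilon(x)$. Finally, $\mu$ is unique because $v\neq0$.
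\end{proof}

Apply \eqref{it} to $f_\varepsilon$ with $x_0\neq0$, and write $\mu_n:=\mu(x_n)$. Then
\begin{equation}\label{two}
x_n=(A+\mu_n)v_n,\qquad x_{n+1}=(A+\mu_n-\tau_n)v_n .
\end{equation}
Since $A$ has no eigenvalues, no $x_n$ or $v_n$ vanishes, and the iteration never stops. The next proposition contains the mechanism of the failure.

\begin{proposition}
Let $f=f_\varepsilon$, let $x_0\notin D$, and let $\{x_n\}$ satisfy \eqref{it}. Suppose that $\tau_n\ne\mu_n$ for all $n$ and that $\sum_n\tau_n\|v_n\|^2<\infty$. Then $\|v_n\|\ge1$ for all large $n$, and $\{x_n\}$ converges in norm to a point $\bar x\ne0$.
\end{proposition}

\begin{proof}
Let $o(x):=\sup\{j\ge0:x\in\ran A^j\}$, so that $o(x_0)<\infty$. Since $A$ is injective, $o(Av)=o(v)+1$. For $c\ne0$ we have $o((A+c)v)=o(v)$. Indeed, the inequality $\ge$ is clear. If $o(v)=j<\infty$ and $(A+c)v\in\ran A^{j+1}$, then $cv=(A+c)v-Av\in\ran A^{j+1}$, a contradiction. Thus \eqref{two} and $\tau_n\neq\mu_n$ give
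\begin{equation}\label{order}
o(x_{n+1})=o(v_n)=\begin{cases}o(x_n)&\text{if }\mu_n>0,\\ o(x_n)-1&\text{if }\mu_n=0.\end{cases}
\end{equation}
So $\mu_n=0$ for at most $o(x_0)$ indices, and $\|v_n\|\ge1$ for all the others. It follows that $\sum_n\tau_n<\infty$ and $\sum_n\tau_n\|v_n\|<\infty$. In particular, $\{x_n\}$ has a norm limit $\bar x$.

As $A$ is injective, there is $\delta>0$ such that $Px_0\ne0$, where $P$ is the spectral projection of $A$ for $[\delta,1]$. Apply $P$ to \eqref{two}. Since $A$ has no eigenvalues, $Px_n\ne0$ for every $n$. Also $\|Px_n\|\ge\delta\|Pv_n\|$, whence $\|Px_{n+1}\|\ge(1-\tau_n/\delta)\|Px_n\|$. Choosing $N$ with $\sum_{n\ge N}\tau_n<\delta$, we obtain
\[
\|P\bar x\|\ge\|Px_N\|\prod_{n\ge N}(1-\tau_n/\delta)>0 .\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}
Let $f=f_\varepsilon$ with $\varepsilon\ge0$, and let $x_0$ be any point outside the meager subspace $D$. Then the sequence generated by Algorithm NSDM converges in norm to a point $\bar x$ with
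\[
\nabla f(\bar x)\ne0\qquad\text{and}\qquad \lim_{n\to\infty}f(x_n)=f(\bar x)>\min f .
\]
The same holds for every sequence \eqref{it} satisfying the Wolfe conditions, provided that $c_2(1+2\varepsilon f(x_0))<1$. For $\varepsilon=0$ this is no restriction.
\end{theorem}

\begin{proof}
By Proposition 3.1(i), it suffices to verify the two hypotheses of Proposition 3.2.

Suppose that $\tau_n=\mu_n$ for some $n$. Then $\mu_n>0$, so $\|v_n\|\ge1$, and \eqref{two} gives $(A+\mu_{n+1})v_{n+1}=Av_n$. If $\mu_{n+1}=0$, then $v_{n+1}=v_n$. If $\mu_{n+1}>0$, then $\|v_{n+1}\|\ge1$ and $v_{n+1}=Sv_n$, where $S:=(A+\mu_{n+1})^{-1}A$ satisfies $S\ge S^2$. In both cases
\[
\langle v_{n+1},v_n\rangle\ge\|v_{n+1}\|^2\ge1 .
\]
This contradicts \eqref{orth}. It also contradicts \eqref{curv}, because $c_2\|v_n\|^2\le c_2(1+2\varepsilon f(x_0))<1$.

For Wolfe steps, $\sum_n\tau_n\|v_n\|^2<\infty$ follows by summing \eqref{armijo}. For exact steps, \eqref{orth}, \eqref{two} and the symmetry of $A$ give
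\begin{align*}
\langle x_{n+1},v_{n+1}\rangle&=\langle x_n,v_{n+1}\rangle=\langle Av_n,v_{n+1}\rangle=\langle v_n,Av_{n+1}\rangle\\
&=\langle v_n,x_{n+1}\rangle=\langle x_n,v_n\rangle-\tau_n\|v_n\|^2 .
\end{align*}
Since $\langle x_n,v_n\rangle\ge0$ by \eqref{two}, we get $\sum_n\tau_n\|v_n\|^2\le\langle x_0,v_0\rangle$.
\end{proof}

\begin{remark}
(i) Apart from the dimension, $f_\varepsilon$ satisfies all hypotheses of Theorem 2.1. So that theorem holds in a Hilbert space if and only if the space is finite-dimensional. In contrast with \cite{AO,Wo}, the function here is continuously differentiable on every finite-dimensional affine subspace.

(ii) For quadratic functions, Akaike \cite{Ak} showed that steepest descent drives the gradient toward the ends of the spectrum. Our argument is in the same spirit. The part of $x_n$ near the spectral value $0$ is never removed, and it keeps the gradient large and the steps short.
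\end{remark}

The exceptional subspace has a familiar form in the following instance.

\begin{example}
Let $H=L^2(\mathbb R)$, $\varepsilon=1$ and $A=(I-d^2/dt^2)^{-1}$, the Fourier multiplier $(1+\xi^2)^{-1}$. Substituting $z=A^{1/2}w$, we find
\[
f_1(x)=\min_{z\in W^{1,2}(\mathbb R)}\Big\{\|x-z\|+\frac12\|x-z\|^2+\frac12\|z\|^2+\frac12\|z'\|^2\Big\}.
\]
Here $\ran A^j=W^{2j,2}(\mathbb R)$, so $D\subset C^\infty(\mathbb R)$. On this strongly convex function, Algorithm NSDM converges to a wrong point from every starting function that is not of class $C^\infty$.
\end{example}

Backtracking does not enforce \eqref{curv}, so it may take the step $\tau_n=\mu_n$. The next theorem shows that this happens only for a meager set of starting points. Consequently, the uniform continuity assumption of \cite{BN,Sa} cannot be replaced by G\^ateaux differentiability, even for strongly convex functions.

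\begin{theorem}
Let $f=f_\varepsilon$ with $\varepsilon>0$, and let $\Theta$ be a countable set of positive numbers. There is a meager set $E\subset H$ with the following property: if $x_0\notin E$, then every sequence \eqref{it} that satisfies \eqref{armijo} with all $\tau_n\in\Theta$ converges in norm to a nonstationary point.
\end{theorem}

\begin{proof}
The set $O:=H\setminus A(B_H)$ is open and dense. For $x\in O$, the number $\mu(x)$ is the unique root in $]0,1/\varepsilon[$ of
\[
\|(A+\mu)^{-1}x\|^2-(1-\varepsilon\mu)^{-2}=0,
\]
whose left side has negative derivative in $\mu$. By the implicit function theorem, $\mu$ and $\nabla f$ are $C^1$ on $O$.

Fix $\tau_0,\dots,\tau_n\in\Theta$ and regard the iterates as functions of $x_0$. The set $O_n:=\{x_0: x_0,\dots,x_n\in O\}$ is open, and $M_n(x_0):=(\mu_0,\dots,\mu_n)$ is $C^1$ on it. By \eqref{two} and \eqref{norm}, on $O_n$ we have $v_j=R_j(A)x_0$ and
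\begin{equation}\label{sys}
\|R_j(A)x_0\|^2-(1-\varepsilon\mu_j)^{-2}=0\quad(0\le j\le n),\qquad R_j(s):=\frac{\prod_{i<j}(s+\mu_i-\tau_i)}{\prod_{i\le j}(s+\mu_i)} .
\end{equation}
View the left sides in \eqref{sys} as functions of independent variables $x_0,\mu_0,\dots,\mu_n$. Their Jacobian in $(\mu_0,\dots,\mu_n)$ is triangular with negative diagonal, and their gradients in $x_0$ are $2R_j(A)^2x_0$. Since $A$ has no eigenvalues, $R(A)$ is injective for every nonzero rational function $R$ without poles in $[0,1]$. Hence $M_n$ is a submersion at $x_0$ if and only if the rational functions $R_0^2,\dots,R_n^2$ are linearly independent.

We claim that there is a dense open subset $U_n$ of $H$, contained in $O_n$, on which $M_n$ is a submersion and the numbers
\begin{equation}\label{dist}
0,\ \mu_0,\dots,\mu_n,\ \mu_0-\tau_0,\dots,\mu_n-\tau_n
\end{equation}
are distinct. It is enough to obtain the submersion property. Indeed, a coincidence in \eqref{dist} places $M_n(x_0)$ in one of finitely many hyperplanes, and submersions are open maps. For $n=0$ the submersion property holds on all of $O$.

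Suppose that $U_{n-1}$ has been found. By \eqref{order}, the open set $U_{n-1}\cap O_n$ contains $U_{n-1}\setminus\ran A$, so it is dense. Suppose that $M_n$ is not a submersion at some point of this set. Then $R_n^2=\sum_{j<n}b_jR_j^2$ for some real $b_j$, that is,
\[
(q^2-b_{n-1})R_{n-1}^2=\sum_{j<n-1}b_jR_j^2,\qquad q(s):=\frac{s+\mu_{n-1}-\tau_{n-1}}{s+\mu_n}.
\]
By the distinctness on $U_{n-1}$, the function $R_{n-1}$ has a pole at $s_0:=-\mu_{n-1}$, while the right side has none. So $q^2-b_{n-1}$ vanishes to at least second order at $s_0$. Thus $q$ is finite at $s_0$ and $q(s_0)q'(s_0)=0$. The numerator of $q$ equals $-\tau_{n-1}\ne0$ at $s_0$, so $q'(s_0)=0$, which forces $q\equiv1$. Then $\mu_n=\mu_{n-1}-\tau_{n-1}$ and $v_n=v_{n-1}$. But $v_n=v_{n-1}$ implies $\mu_n=\mu_{n-1}$, by \eqref{norm} and $\varepsilon>0$. This contradiction proves the claim.

Let $E$ be the union of $\ran A$ and the sets $H\setminus U_n$, taken over the countably many finite sequences in $\Theta$. Then $E$ is meager. If $x_0\notin E$, then $\tau_n\ne\mu_n$ for all $n$, and \eqref{armijo} gives $\sum_n\tau_n\|v_n\|^2<\infty$. Proposition 3.2 now applies.
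\end{proof}

We turn to Fr\'echet differentiable functions. The following theorem shows that the failure above is due precisely to the gap between the two kinds of differentiability. It assumes no uniform continuity of the gradient. Its proof is a variant of the quasi-Fej\'er argument of \cite{BGIS,KM}.

\begin{theorem}
Let $f:H\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and convex. Suppose that $\Omega$ is a bounded subset of ${\rm int}(\dom f)$ and that $f$ is Fr\'echet differentiable at each point of $\Omega$. Let $\{x_n\}$ satisfy \eqref{it} with all $v_n\neq0$.

{\rm(i)} If the Wolfe conditions hold, then $f(x_n)\to\min f$.

{\rm(ii)} If $\{x_n\}$ is generated by Algorithm NSDM and $f$ is uniformly convex on $\Omega$, then $\{x_n\}$ converges in norm to the minimizer of $f$.
\end{theorem}

\begin{proof}
Since $\Omega$ is weakly compact, $f$ has a minimizer $z$. Suppose that $\ell:=\lim_nf(x_n)>f(z)$, and put $s_n:=\|x_{n+1}-x_n\|$.

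We first check that $s_n\to0$. In case (i), $\sum_ns_n\|v_n\|<\infty$ by \eqref{armijo}, and $\|v_n\|\,{\rm diam}\,\Omega\ge\langle v_n,x_n-z\rangle\ge\ell-f(z)$. In case (ii), $f(x_{n+1})\le f((x_n+x_{n+1})/2)$. So $s_n\ge\eta$ implies $f(x_n)-f(x_{n+1})\ge2\delta$, with $\delta$ as in the definition of uniform convexity, and this can occur only finitely often.

Choose $r>0$ with $f<\ell$ on $z+rB_H$. The subgradient inequality, tested at $z+rv_n/\|v_n\|$, gives $\langle v_n,x_n-z\rangle\ge r\|v_n\|$. Therefore
\[
\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2rs_n+s_n^2\le\|x_n-z\|^2-rs_n
\]
for large $n$. Hence $\sum_ns_n<\infty$ and $x_n\to\bar x\in\Omega$, with $f(\bar x)=\ell$. By Fr\'echet differentiability, $v_n\to\nabla f(\bar x)$ in norm. Then \eqref{orth} or \eqref{curv} yields $\nabla f(\bar x)=0$, contradicting $\ell>f(z)$.

Thus $f(x_n)\to f(z)$. In case (ii), $\|x_n-z\|\ge\eta$ implies $f(x_n)-f(z)\ge2\delta$, so $x_n\to z$.
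\end{proof}

It remains to show that uniform convexity cannot be omitted in (ii), however smooth the function is.

\begin{definition}
A function $f:H\to\mathbb R$ is \emph{admissible} if it is $C^\infty$, Lipschitz and coercive, its Hessian is positive definite at every point, and near its minimizer $c$ it depends only on $\|x-c\|$.
\end{definition}

We construct such functions as smoothed maxima, using the implicit function device familiar from renorming theory (cf.\ \cite{DGZ}).

\begin{proposition}
Let $p_0,p_1,\dots$ be a finite or infinite sequence of $C^\infty$ functions on $H$ with positive definite Hessians and a common Lipschitz constant, and let $\delta_i>0$. If the sequence is infinite, assume that $\limsup_i(p_i(x)+\delta_i)<p_0(x)$ for every $x$. Then there is a $C^\infty$ Lipschitz function $F\ge\sup_ip_i$ with positive definite Hessian such that $F(x)=p_m(x)$ whenever $p_i(x)+\delta_i\le p_m(x)$ for all $i\ne m$.
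\end{proposition}

\begin{proof}
Take a convex $C^\infty$ function $\chi$ on $\mathbb R$ with $\chi(t)=0$ for $t\le-1$, $\chi'(t)>0$ for $t>-1$, and $\chi(0)=1$. Put
\[
\Psi(x,r):=\sum_i\chi\big((p_i(x)-r)/\delta_i\big).
\]
By the assumptions, only finitely many terms are nonzero near any point $(x,r)$ with $r\ge p_0(x)$. Let $M(x):=\max_ip_i(x)$. We have $\Psi(x,r)>1$ for $r<M(x)$, $\Psi(x,M(x))\ge1$, and $\Psi(x,r)=0$ for large $r$. For $r\ge M(x)$, also $\partial_r\Psi<0$ wherever $\Psi>0$. So the equation $\Psi(x,r)=1$ has a unique root $F(x)\ge M(x)$, and $F$ is $C^\infty$. Under the condition in the statement, $r=p_m(x)$ is this root.

Put $t_i:=(p_i(x)-F(x))/\delta_i$ and $w_i:=\chi'(t_i)/\delta_i$. The $w_i$ are nonnegative and not all zero. Differentiating $\Psi(x,F(x))=1$ twice and using $\chi''\ge0$, we get
\[
\sum_iw_i\big(\nabla F(x)-\nabla p_i(x)\big)=0,\qquad\sum_iw_i\big(\nabla^2F(x)-\nabla^2p_i(x)\big)\ge0 .
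\]
Hence $F$ is Lipschitz and its Hessian is positive definite.
\end{proof}

The next function reveals one new coordinate at each step, as do the worst-case functions of Nemirovski and Yudin \cite{NY}.

\begin{theorem}
There are an admissible function $F$ with $\min F=1/4$ and a nonempty open set $W_1$ such that the iterates of Algorithm NSDM, started anywhere in $W_1$, stay in $\{F>1\}$ and converge weakly to a nonstationary point.
\end{theorem}

\begin{proof}
Let $e_0,e_1,\dots$ be any orthonormal sequence, and let $\rho_n:=2^{-n-10}$. For $n\ge1$ put
\[
a_n:=e_n+e_{n+1}+e_{n+2},\qquad d_n:=a_{n+1}-a_n=e_{n+3}-e_n .
\]
Then $d_n$ is orthogonal to $d_{n+1}$ and $d_{n+2}$. Moreover, $-\langle d_n,a_m\rangle$ equals $1$ for $n\in\{m,m+1,m+2\}$ and is at most $0$ otherwise. Take a $C^\infty$ function $\omega$ on $[0,+\infty[$ with $\omega(t)=t^2/2$ on $[0,1]$, $\omega''>0$ and $\omega'<2$. Define
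\[
p_0(x):=\tfrac14\sqrt{1+\|x-e_0\|^2},\qquad p_n(x):=64\rho_n-\langle d_n,x\rangle+\rho_n^2\,\omega\big(\|x-a_n\|/\rho_n\big).
\]
Since $p_n(x)\to0$ for each $x$, Proposition 3.3 applies with $\delta_n=\rho_n$. It gives a function $F$, which is coercive because $F\ge p_0$. We shall use the estimate
\begin{equation}\label{est}
p_n(x)+\rho_n\le71\rho_n-\langle d_n,x\rangle\qquad\text{if }n\ge1\text{ and }\|x-a_n\|\le3 .
\end{equation}

On $B(e_0,1/10)$, \eqref{est} gives $p_n+\rho_n\le71\rho_1+\sqrt2/10<1/4$ for all $n\ge1$. So $F=p_0$ there. Hence $F$ is admissible, with minimizer $e_0$ and minimum $1/4$.

On $B(a_m,\rho_m)$ we have $p_m\ge1+62\rho_m$, and \eqref{est} applies to every $n\ge1$ because $\|a_m-a_n\|\le\sqrt6$. It gives $p_n+\rho_n\le1+38\rho_m$ for $n\in\{m+1,m+2\}$, and $p_n+\rho_n\le73\rho_1<1$ for $n\notin\{0,m,m+1,m+2\}$. Also $p_0+\rho_0<1$ on this ball. Consequently,
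\begin{equation}\label{round}
F(x)=p_m(x)=64\rho_m+\tfrac12\|x-a_{m+1}\|^2>1\qquad\text{for }x\in B(a_m,\rho_m).
\end{equation}

Consider the open neighborhoods
\[
W_n:=\{a_n+\xi:\ \|\xi\|<\rho_n,\ |\langle\xi,d_{n+1}\rangle|<\rho_{n+1}\}
\]
of the points $a_n$. We show that one step maps $W_n$ into $W_{n+1}$. Let $x=a_n+\xi\in W_n$ and $\alpha:=\langle\xi,d_{n+1}\rangle$. By \eqref{round}, the search direction is $u:=d_n-\xi$, and $\|u\|\ge1$. Put
\[
\xi':=-\alpha u/\|u\|^2,\qquad x':=a_{n+1}+\xi'=x+(1-\alpha/\|u\|^2)u .
\]
Then $x'$ lies on the search ray and $\|\xi'\|\le|\alpha|<\rho_{n+1}$. By \eqref{round}, $\nabla F(x')=\xi'-d_{n+1}$. This vector is orthogonal to $u$, since $\langle\xi',u\rangle=-\alpha=\langle d_{n+1},u\rangle$. As $F$ is strictly convex, $x'$ is the unique next iterate. Finally,
\[
|\langle\xi',d_{n+2}\rangle|=|\alpha|\,|\langle\xi,d_{n+2}\rangle|/\|u\|^2\le\sqrt2\,\rho_n\rho_{n+1}<\rho_{n+2},
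\]
so $x'\in W_{n+1}$. Thus the iterates stay in $\{F>1\}$. Like $\{a_n\}$, they converge weakly to $0\ne e_0$.
\end{proof}

\begin{remark}
The gradient of $F$ is locally Lipschitz. So Theorem 3.4 shows that \cite[Theorems 3.2 and 3.3]{WH}, which assume a locally Lipschitz subdifferential on $\mathbb R^m$, do not extend to Hilbert space either.
\end{remark}

By nesting small copies of $F$, we can make the set of bad starting points dense.

\begin{theorem}
Let $H$ be separable. There are a strictly convex, coercive, Lipschitz function $f$ of class $C^1$, which is $C^\infty$ away from its minimizer, and a dense open set $U\subset H$ such that Algorithm NSDM gives $\lim_nf(x_n)>\min f$ for every $x_0\in U$.
\end{theorem}

\begin{proof}
Let $g$ be admissible with minimizer $c$. For $\lambda$ slightly above $\min g$, the set $\{g\le\lambda\}$ is a small ball centered at $c$, from which the algorithm reaches $c$ in at most one step. By \eqref{orth} and the implicit function theorem, one step of the algorithm is a continuous map on $H\setminus\{c\}$.

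Call a nonempty open set $V$ \emph{blocked} for $g$ at a level $\lambda>\min g$ if all sequences started in $V$ stay in $\{g>\lambda\}$. By \eqref{orth}, any strictly convex differentiable function that agrees with $g$ on $\{g>\lambda\}$ then generates the same sequences from $V$.

\smallskip
\emph{Step 1. Let $g$ be admissible, $B$ an open ball and $\lambda>\min g$. There is an admissible $\tilde g\ge g$, equal to $g$ on $\{g\ge\lambda\}$, for which some open subset of $B$ is blocked at some level.}

If $B$ is blocked for $g$ at some level, take $\tilde g=g$. Otherwise, some $y_0\in B$ generates a finite sequence $y_0,\dots,y_N=c$. We may assume that $N\ge1$, replacing $y_0$ by a nearby point if $y_0=c$. After decreasing $\lambda$, we may also assume that $\lambda<g(y_{N-1})$.

Construct $F$ as in Theorem 3.4 with all $e_n$ orthogonal to $c-y_{N-1}$. Put $h:=(\lambda-g(c))/4$, and choose $\sigma>0$ with $g<g(c)+h$ on $B(c,3\sigma)$. Define
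\[
G(x):=g(c)+2h+\gamma F\big(a_1+(x-c)/\sigma\big).
\]
By convexity and coercivity, $g(x)-g(c)$ is at least a positive multiple of $1+\|x-c\|$ on $\{g\ge\lambda\}$. Since $F$ is Lipschitz, we can fix $\gamma>0$ so small that the last term of $G$ is at most $(g(x)-g(c))/4$ on that set. Then $G+h\le g$ on $\{g\ge\lambda\}$, and $g+h\le G$ on $B(c,3\sigma)$. Proposition 3.3, applied to $g$ and $G$ with $\delta_0=\delta_1=h$, gives $\tilde g\ge g$ that equals $g$ on the first set and $G$ on the second.

The ball $B(a_1,3)$ contains $e_0$ and all the sets $W_n$. Hence $\tilde g$ is admissible, with minimum $g(c)+2h+\gamma/4$. By \eqref{orth}, its iterates from $W':=c+\sigma(W_1-a_1)$ are rescaled iterates of $F$, so they stay above the level $g(c)+2h+\gamma$. Moreover, $\tilde g=g$ near $y_0,\dots,y_{N-1}$, and $\nabla\tilde g(c)=-(\gamma/\sigma)d_1$ is orthogonal to $c-y_{N-1}$. So $\tilde g$ also leads from $y_0$ to $c\in W'$ in $N$ steps. By continuity, a neighborhood of $y_0$ in $B$ is carried into $W'$, and it is therefore blocked for $\tilde g$.

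\smallskip
\emph{Step 2. Construction of $f$.}

Let $B_1,B_2,\dots$ be balls forming a base of the topology, and let $g_1$ be admissible. Suppose that we have an admissible $g_j$ and sets $V_i\subset B_i$ $(i<j)$ that are blocked for $g_j$. Choose $\lambda_j>\min g_j$ so close to $\min g_j$ that:
\begin{itemize}
\item $S_j:=\{g_j\le\lambda_j\}$ is a ball of radius at most $1/j$ on which $\|\nabla g_j\|\le1/j$;
\item the sets $V_i$ $(i<j)$ are blocked at level $\lambda_j$, and $\lambda_j<\lambda_{j-1}$ if $j>1$.
\end{itemize}
Step 1, applied to $g_j$, $B_j$ and $\lambda_j$, yields $g_{j+1}$ and $V_j$. As $g_{j+1}=\lambda_j$ on the boundary of $S_j$, strict convexity gives $g_{j+1}<\lambda_j$ on ${\rm int}\,S_j$. So the earlier sets $V_i$ remain blocked, the induction can continue, and $S_{j+1}\subset{\rm int}\,S_j$.

For $i\ge j$ we have $g_i=g_j$ outside ${\rm int}\,S_j$, and $g_i\le\lambda_j$ on $S_j$. The increasing limit $f:=\lim_ig_i$ inherits these two properties. It is therefore a continuous, coercive convex function, and its minimizer is the unique point $x^*$ of $\bigcap_jS_j$. Near any other point, $f$ coincides with some $g_j$. Hence $f$ is strictly convex, and it is $C^\infty$ on $H\setminus\{x^*\}$.

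Let $x\in{\rm int}\,S_j$ and $0\ne v\in\partial f(x)$. Let $z=x+tv$, with $t>0$, lie on the boundary of $S_j$. Since $f\ge g_j$ with equality at $z$, we have $\nabla f(z)=\nabla g_j(z)$. The monotonicity of $\partial f$ then gives $\|v\|\le\|\nabla f(z)\|\le1/j$. Thus $\partial f(x^*)=\{0\}$, and $\nabla f$ is continuous and bounded on $H$. So $f$ is $C^1$ and Lipschitz.

Finally, $f$ and $g_{j+1}$ generate the same sequences from $V_j$, and along them $f>\lambda_{j+1}>\lambda_{j+2}\ge\min f$. The set $U:=\bigcup_jV_j$ has the required properties.
\end{proof}

\section{Concluding Remarks}

The convergence theorem of Wei and He for G\^ateaux differentiable convex functions holds exactly in the finite-dimensional Hilbert spaces. In all others, steepest descent with exact or backtracking line search can converge to a wrong point of a strongly convex function from all but a meager set of starting points, and Wolfe line searches are no remedy. Under Fr\'echet differentiability, Wolfe line searches reach the minimum value whenever the level set is bounded. Exact line search does so for uniformly convex functions, but not for all smooth strictly convex ones. We do not know whether there is a differentiable coercive convex function for which Algorithm NSDM fails from \emph{every} starting point other than the minimizer.

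\end{document}
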